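# Reconstruction Attacks That Are Faster With Protection Than Without

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual differential privacy (IDP) scales its noise to the local sensitivity of a query. Protivash et al. showed that this permits dataset reconstruction at any privacy budget, and that a protected answer can say more than an exact one. In their experiments, however, protection never reduced the number of queries needed. We ask whether it can.

Recovering $n$ records of $m$ bits takes $nm$ exact yes/no answers. We show that $(0.631\ldots+o(1))nm$ answers are necessary and sufficient when they are protected by the Laplace mechanism of IDP. For long records we determine the optimal constant at every group size $k\le n/2$. It is $1/\log_2 3$ up to $k\approx0.29n$, follows an explicit curve up to $n/3$, and is $2k/n$ from there on. These results are cases of one capacity formula, which also gives the exact cost of defeating rounding and a noise floor.

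Ordinary threshold counts achieve the full saving when $n\ge24k^2$, and none of it when $k\gg\sqrt n$. For records of fixed length, protection saves a constant fraction of the queries exactly when $2k/n$ is below the Plotkin limit $1-2^{-m}$.

## 1 Introduction

A curator who adds noise to query answers expects, at the least, to slow an attacker down. When the noise is independent of the data this is automatic, since an attacker who had the exact answers could add the noise itself.

Individual differential privacy and its group version [16] use noise that depends on the data. Its scale is the largest change in the answer that modifying $k$ records of the actual dataset can cause. Protivash, Durrell, Ding, Zhang and Kifer [14] used this to reconstruct any dataset of at least $2k$ records with an arbitrarily small budget. Their attack asks yes/no questions and observes which answers are noisy.

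They also ran the attack with the protection turned off. Full reconstruction took 5,418,936 protected queries and 5,200,591 unprotected ones. Membership inference took two queries against one, and attribute inference was a tie. They noted that their particular attack need not benefit from the extra leakage. This leaves a basic question: **can protected yes/no answers identify a dataset with fewer queries than every attack on exact answers, and if so, how many fewer?**

A protected answer is 0, 1 or noisy, so one might hope for $\log_2 3$ bits per query. But the attacker cannot assign these outcomes freely. Datasets that answer 0 must be more than $2k$ records away from datasets that answer 1. We get around this by first learning an error-correcting syndrome of part of the data. The value of a query and its sensitivity can then be chosen separately. The values disclose that part of the data, while the pattern of noise discloses the syndrome of the next part.

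Our contributions are as follows.

- We find the optimal number of bits per query for a class of mechanisms that includes the Laplace mechanism of Group IDP (Theorem 5). For that mechanism and long records, it exceeds 1 whenever $k/n$ stays below $1/2$ (Corollary 6).
- When $m\gg\log n$, we attain the optimum for that mechanism deterministically, in polynomial time and with no error (Theorem 7).
- We locate the point, $k\asymp\sqrt n$, at which the threshold queries of [14] stop being enough (Theorem 8).
- We show that bootstrap differential privacy gives no comparable saving (Lemma 9).
- We compute the exact effect of two defenses considered in [14] (Corollary 10), and decide when protection helps on short records (Theorem 11).

Section 2 fixes notation and Section 3 presents the attacks on IDP. Section 4 treats bootstrap differential privacy, and Section 5 treats defenses and short records. Related work and conclusions are in Sections 6 and 7. All proofs are in the appendices.

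## 2 Background and Notation

A dataset is a tuple $D=(D_1,\dots,D_n)$ of records in $\{0,1\}^m$. As in [6], the position of a record serves as a public identifier. For $K\subseteq[n]$, $D_{-K}$ denotes the records outside $K$. The distance between two datasets is the number of records in which they differ, and $\mathcal N_k(D)$ is the ball of radius $k\ge1$ around $D$. We assume $n\ge2k$ throughout. We write $\log$ for $\log_2$ and $h$ for the binary entropy function.

### 2.1 Sensitivity

A *query* is a function $f$ from datasets to $\{0,1\}$. Its $k$-local sensitivity is
$$\Lambda_k(f,D)=\max_{D'\in\mathcal N_k(D)}|f(D)-f(D')|.$$
The *state* of $f$ on $D$ is $f(D)$ if $\Lambda_k(f,D)=0$, and is $\star$ otherwise. Two balls whose centers are within distance $2k$ intersect, which gives the following rule.

> **Separation rule.** If a query has state 0 on $D$ and state 1 on $D'$, then $D$ and $D'$ are at distance greater than $2k$.

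### 2.2 Reconstruction Capacity

An attack asks at most $T$ queries, adaptively and possibly at random, and outputs a dataset. It divides a fixed total budget $\epsilon>0$ among its queries as it likes.

Consider a sequence of parameters $(n,k,m)$ with
$$nm\to\infty,\qquad 2k/n\to\rho\in[0,1].$$
A rate $R$ is *achievable* if there are attacks with $\liminf nm/T\ge R$ whose failure probability on the worst dataset tends to 0. The *reconstruction capacity* is the supremum of the achievable rates.

With exact answers the capacity is 1, because $T$ answers distinguish at most $2^T$ datasets. Protection therefore helps the attacker, to first order, exactly when the capacity exceeds 1.

## 3 Optimal Reconstruction against Individual Differential Privacy

We review the mechanisms, describe the attack query, and then reconstruct one block of the data followed by the whole dataset. The last subsection restricts the attacker to threshold counts.

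### 3.1 A Review of Group IDP and Its Mechanisms

A mechanism satisfies $(\epsilon,k)$-Group IDP with respect to the actual dataset $D$ if its output distributions on $D$ and on each $D'\in\mathcal N_k(D)$ agree up to a factor $e^{\epsilon}$ [14, 16]. IDP is the case $k=1$. We study three mechanisms from [14], each run with a share $\epsilon^*$ of the budget.

- The **$k$-Laplace mechanism** returns $f(D)+\mathrm{Lap}(\Lambda_k(f,D)/\epsilon^*)$.
- The **rounded mechanism** rounds that output to the nearer of 0 and 1.
- The **noise-floor mechanism** returns $f(D)+\mathrm{Lap}((1+\Lambda_k(f,D))/\epsilon^*)$.

Let $W=(W_0,W_1,W_\star)$ be three probability distributions, not all equal. A mechanism has *limit channel* $W$ if, whenever the state is $x$, its output distribution is within a factor $e^{\pm\epsilon^*}$ of $W_x$ on every event. We allow an invertible relabeling of the outputs that depends only on $\epsilon^*$.

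**Lemma 1.** *The three mechanisms have the following limit channels.*

- *$k$-Laplace: the output reveals the state and nothing else.*
- *Rounded: states 0 and 1 are reported exactly, and $\star$ gives a fair coin.*
- *Noise floor: $W_0=W_1=\mathrm{Lap}(1)$ and $W_\star=\mathrm{Lap}(2)$.*

*Replacing a mechanism by its limit channel changes the probability of any event in an attack by a factor of at most $e^{\epsilon}$.*

So the capacity depends on the mechanism only through $W$, and is the same for every $\epsilon>0$. From now on we work with limit channels.

### 3.2 The Attack Query

**Example.** Let $k=1$, and let the dataset consist of three records $a,b,c$. Suppose the attacker knows the parities $a_j\oplus b_j$ and $a_j\oplus c_j$ at one position $j$. Each record then casts a vote for $a_j$, and the majority is correct on every neighboring dataset. For another position $i$, ask:

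> Return the majority vote for $a_j$, but flip it if the third record was outvoted and $a_i\ne b_i$.

On the actual data no record is outvoted, so the value is $a_j$. A neighbor can cause a flip exactly when $a_i\ne b_i$, so the sensitivity is $a_i\oplus b_i$. The attacker always learns this new parity. When the parity is 0, it learns $a_j$ as well. A similar query handles $a_i\oplus c_i$.

On random data, the $2m$ queries that collect all the parities should thus also deliver about $m$ bits of $a$. Corollary 6 confirms that $(2+o(1))m$ queries recover all $3m$ bits, and that this is optimal.

To generalize, define a *block* to be a choice of $\ell$ bit positions in each of $n'\ge2k$ records. The distance between two block values is again counted in records.

**Lemma 2.** *Fix a block, a set $\mathcal C$ of block values at pairwise distance greater than $2k$, and a set $K$ of $k$ records of the block. For any Boolean functions $g$ and $s$ there is a query $f$ such that every dataset $D$ with block value $z\in\mathcal C$ satisfies*
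$$f(D)=g(z),\qquad \Lambda_k(f,D)=s(z,D_{-K}).$$

We will take $\mathcal C$ to be the set of values with a known syndrome, and let $s$ report the syndrome of another block. Since $s$ cannot read that block on $K$, we need a syndrome whose two halves each ignore $k$ records.

**Lemma 3.** *Let $K_1$ and $K_2$ be the first $k$ and the next $k$ records of a block. There is a surjective $\mathbb F_2$-linear map $\sigma=(\sigma_1,\sigma_2)$ from block values to $r$ bits such that:*

1. $2k\ell\le r\le2k\ell+\lceil\log\binom{n'}{2k}\rceil$;
2. *distinct values with the same image are at distance greater than $2k$;*
3. *$\sigma_i$ has at most $\lceil r/2\rceil$ bits and does not depend on the records in $K_i$.*

### 3.3 Reconstructing the First Block

At the start, the attacker knows no syndrome. It learns one small block outright, at a cost that need only be within a constant factor of optimal.

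**Lemma 4.** *Suppose $\ell\ge2$ or $n'\ge3k$. A block can be recovered with $O(n'\ell)$ queries and failure probability at most $2^{-n'\ell}$. The constant depends only on $W$.*

### 3.4 Reconstructing the Full Dataset

The attack cuts the dataset into blocks. In round $j$ it knows the syndrome of block $j$, and it uses Lemma 2 to learn the rest of block $j$ together with the syndrome of block $j+1$. A syndrome is about a $\rho$ fraction of a block, and must be carried by the sensitivities alone. This gives two constraints on the rate, and it turns out that every attack is subject to both.

Call a pair of random variables $(G,X)$ *admissible* if $G\in\{0,1\}$ and $X\in\{G,\star\}$. Given such a pair, let $Y$ be drawn from $W_X$.

**Theorem 5.** *Suppose $m\to\infty$ or $k/n\to0$. The reconstruction capacity of a mechanism with limit channel $W$ is*
$$C_W(\rho)=\max_{(G,X)\text{ admissible}}\ \min\Big\{I(X;Y),\ \frac{I(X;Y\mid G)}{\rho}\Big\},$$
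*where the second term is omitted if $\rho=0$.*

The hypothesis covers long records with any $n$ and $k$. It also covers one-bit records with $k=o(n)$.

**Corollary 6.** *Let $\rho_0=1-\frac{2}{3\log3}\approx0.579$. Under the same hypothesis, the $k$-Laplace mechanism has capacity*
$$C(\rho)=\begin{cases}\log3&\rho\le\rho_0,\\ h(\alpha)/\rho&\rho_0<\rho<2/3,\\ 1/\rho&2/3\le\rho\le1,\end{cases}$$
*where $\alpha$ is the unique solution in $(1/3,1/2)$ of $h(\alpha)/\rho=h(\alpha)+1-\alpha$.*

For IDP itself, protection thus saves the attacker about 37% of its queries. With long records, protecting groups as large as a quarter of the dataset does not reduce the saving at all.

The general attack uses random codes and exhaustive decoding. Against the $k$-Laplace mechanism these can be avoided.

**Theorem 7.** *If $m/\log n\to\infty$, the rate in Corollary 6 is attained by a deterministic attack that succeeds with probability 1. The attack and its queries run in time polynomial in $n$ and $m$.*

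### 3.5 Attacks with Threshold Counts

A curator might accept only the queries used in [14], which compare a count with a threshold. In our notation, a *threshold query* is
$$f(D)=\mathbf 1[c(D)>b],\qquad c(D)=\sum_i\phi_i(D_i),$$
where the $\phi_i$ are predicates and $b$ is an integer. If $f$ is not constant, each modified record can move the count one step toward the threshold, and no more. So, as in [14],
$$\text{the state is }0\text{ if }c(D)\le b-k,\quad 1\text{ if }c(D)>b+k,\quad\text{and }\star\text{ otherwise.}\tag{1}$$

**Theorem 8.** *Restrict attacks on the $k$-Laplace mechanism to threshold queries.*

1. *If $k$ is fixed, $n\ge24k^2$ and $m\to\infty$, the capacity is $\log3$.*
2. *If $k^2/n\to\infty$, the capacity is at most 1.*

For IDP on at least 24 long records, the restriction therefore costs the attacker nothing. For $\sqrt n\ll k\ll n$, general queries gain the full factor $\log 3$ while threshold queries gain nothing.

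## 4 A Brief Look at Bootstrap Differential Privacy

Bootstrap differential privacy [13] considers the datasets that can be assembled, with repetition, from the records of $D$. The bootstrap sensitivity of $f$ is its largest change between two such datasets that differ in one record. The bootstrap Laplace mechanism uses this quantity in place of $\Lambda_k$. Its answers also have three visible states [14], but here the third state is worth at most one record in total.

**Lemma 9.** *An attack that asks $T$ queries of the bootstrap Laplace mechanism recovers a uniformly random dataset with probability at most $e^{\epsilon}\,2^{T-(n-1)m}$.*

## 5 When Does the Advantage Disappear?

### 5.1 Rounding and Noise Floors

Protivash et al. defeat both defenses by repetition. They repeat each query 15 times against rounding, and report 98.8% accuracy per decision from 100 repetitions against the noise floor. Theorem 5 gives the optimal costs.

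**Corollary 10.** *Under the hypothesis of Theorem 5, the rounded mechanism has capacity*
$$\max_{0\le\alpha\le1}\min\Big\{1-\alpha,\ \frac{h(\alpha/2)-\alpha}{\rho}\Big\}.$$
*For every $\rho$, the noise-floor mechanism has capacity*
$$\frac1{\ln2}\max_{0\le\beta\le1}\Big[\beta\big(\ln2-\tfrac12\big)-\sum_{j=2,4,6,\dots}\frac{\beta^j}{j^3-j}\Big]\approx0.078.$$

The reciprocals give the optimal number of queries per bit of data.

| Mechanism | $k/n\to0$ | $k/n\to1/3$ | $k/n\to1/2$ |
|---|---|---|---|
| No protection | 1 | 1 | 1 |
| $k$-Laplace | 0.631 | 0.667 | 1 |
| Rounded | 1 | 2.07 | 3.11 |
| Noise floor | 12.8 | 12.8 | 12.8 |

For small groups, rounding only returns the curator to the level of no protection.

### 5.2 Short Records

Theorem 5 leaves out records of fixed length with $k$ proportional to $n$. The answer there is different, because the codes the attacker needs may not exist.

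**Theorem 11.** *Fix $m$ and let $n\to\infty$. The $k$-Laplace mechanism has capacity greater than 1 if and only if $\rho<1-2^{-m}$.*

For one-bit records, the advantage thus ends at $k=n/4$.

## 6 Related Work

Nissim, Raskhodnikova and Smith [12] observed that noise scaled to local sensitivity can itself disclose information. The closest work to ours is [14], which turned this observation into reconstruction. The three visible states, formula (1), the two defenses and the comparison with exact answers all come from that paper. It proves no lower bound on the number of protected queries. We know of no earlier attack on IDP that beats the counting bound for exact answers.

The study of reconstruction began with Dinur and Nissim [6]. Alvim et al. [2] analyze differentially private mechanisms as channels. Haeberlen, Pierce and Narayan [9] use adversarial queries to signal through side channels of an implementation, such as timing. The channel studied here is part of the mathematical specification.

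Our tools from information theory are classical. They are superposition coding [3], block-by-block transmission with feedback [4], and recovery of a string from its syndrome and a nearby string [7]. The two constraints in Theorem 5 have the form of those for a multiple-access channel with a common message [15]. What we add is that local sensitivity lets the attacker build such a channel (Lemmas 2 and 3), and that the separation rule prevents anything better.

Formula (1) is a quantized sum, as in the semi-quantitative group testing of Emad and Milenkovic [8]. It differs from threshold group testing with a gap [5], where answers inside the gap are arbitrary. See [11] for recent sharp results without a gap. The first part of Theorem 8 uses the standard random-coding argument of this area [1], with predicates tuned to balance the three outcomes. The second part uses the dependence-balance idea of Hekstra and Willems [10].

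## 7 Conclusion

Measured in yes/no queries, the Laplace mechanism of IDP makes reconstruction cheaper than publishing exact answers does, and we have determined by how much. Our results are asymptotic, and we have not tested them at the data sizes used in [14]. We also leave two values undetermined: the capacity for fixed $m$ when $0<\rho<1-2^{-m}$, and the capacity of threshold queries on one-bit records.

## References

[1] M. Aldridge, O. Johnson, J. Scarlett. Group testing: an information theory perspective. arXiv:1902.06002.

[2] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano, C. Palamidessi. Differential privacy: on the trade-off between utility and information leakage. arXiv:1103.5188.

[3] T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.

[4] T. Cover, C. Leung. An achievable rate region for the multiple-access channel with feedback. *IEEE Trans. Inf. Theory*, 1981.

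[5] P. Damaschke. Threshold group testing. In *General Theory of Information Transfer and Combinatorics*, 2006.

[6] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[7] Y. Dodis, R. Ostrovsky, L. Reyzin, A. Smith. Fuzzy extractors. *SIAM J. Comput.*, 2008.

[8] A. Emad, O. Milenkovic. Semi-quantitative group testing. arXiv:1210.2484.

[9] A. Haeberlen, B. Pierce, A. Narayan. Differential privacy under fire. *USENIX Security*, 2011.

[10] A. Hekstra, F. Willems. Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*, 1989.

[11] R. van der Hofstad, N. Müller, C. Riddlesden. An information-theoretic analysis of threshold group testing. arXiv:2606.11353.

[12] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[13] C. O'Keefe, A.-S. Charest. Bootstrap differential privacy. *Trans. Data Privacy*, 2019.

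[14] P. Protivash, J. Durrell, Z. Ding, D. Zhang, D. Kifer. Reconstruction attacks on aggressive relaxations of differential privacy. arXiv:2209.03905.

[15] D. Slepian, J. Wolf. A coding theorem for multiple access channels with correlated sources. *Bell Syst. Tech. J.*, 1973.

[16] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, D. Megías. Individual differential privacy. *IEEE Trans. Inf. Forensics Secur.*, 2017.

[17] J. H. van Lint. *Introduction to Coding Theory*. Springer, third edition, 1999.

## A Proofs from Section 3

### Proof of Lemma 1

Shifting a Laplace distribution of scale at least 1 by $\epsilon^*$ changes its density by a factor of at most $e^{\epsilon^*}$. For the noise floor, it therefore suffices to multiply the output by $\epsilon^*$.

For the $k$-Laplace mechanism, relabel each output $y\notin\{0,1\}$ as $(\star,\epsilon^*y)$. Then $W_0$ and $W_1$ are point masses, and $W_\star$ is the law of $(\star,\mathrm{Lap}(1))$. The second coordinate is noise that the attacker could generate itself.

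For the rounded mechanism in state $\star$, the two outputs have probabilities $\frac12e^{-\epsilon^*/2}$ and $1-\frac12e^{-\epsilon^*/2}\le\frac12e^{\epsilon^*/2}$.

Finally, the likelihood ratios multiply along any transcript, and the budget shares sum to at most $\epsilon$. ∎

### Proof of Lemma 2

Let $D'$ have block value $z'$. At most one $\hat z\in\mathcal C$ is within distance $k$ of $z'$. If there is none, put $f(D')=0$. Otherwise put
$$f(D')=g(\hat z)\oplus\Big(\mathbf 1[z'\text{ and }\hat z\text{ differ in exactly the records }K]\cdot s(\hat z,D'_{-K})\Big).$$

Let $D$ have block value $z\in\mathcal C$, and let $D'\in\mathcal N_k(D)$. Then $\hat z=z$. If the indicator is 1, all $k$ modifications were spent on $K$, so $D'_{-K}=D_{-K}$. On this ball we therefore have
$$f(D')=g(z)\oplus\big(\text{indicator}\cdot s(z,D_{-K})\big).$$
The indicator is 0 at $D$ and is 1 somewhere in the ball. Both claims follow. ∎

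### Proof of Lemma 3

Fewer than $\binom{n'}{2k}2^{2k\ell}$ nonzero block values are supported on at most $2k$ records. By a union bound, some binary matrix with $2k\ell+\lceil\log\binom{n'}{2k}\rceil$ rows has none of them in its kernel. Delete dependent rows to make the map surjective.

The $2k\ell$ columns belonging to $K_1\cup K_2$ are linearly independent, so row operations turn them into distinct unit vectors. Now $k\ell$ rows vanish on $K_1$, another $k\ell$ vanish on $K_2$, and the remaining rows vanish on both. Give the first set to $\sigma_1$ and the second to $\sigma_2$, and divide the remaining rows evenly. ∎

### An Estimate on Overlapping Balls

Put $q=2^\ell$. Let $V$ be the size of a ball of radius $k$ in the space of block values. Let $\theta(d)V$ be the size of the intersection of two such balls with centers at distance $d$.

**Lemma A.** *If $\ell\ge2$ or $n'\ge3k$, then $\theta(d)\le\min\{3/4,\ 45/d+2^{-d/6}\}$ for all $d\ge1$.*

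*Proof.* For $1\le j\le k$, the sphere sizes $S_j=\binom{n'}j(q-1)^j$ satisfy
$$\frac{S_{j-1}}{S_j}=\frac{j}{(n'-j+1)(q-1)}\le\frac12.\tag{2}$$
So $S_k\ge V/2$. Suppose the centers $z,z'$ differ in one record. A fraction $1-k/n'\ge1/2$ of the outer sphere around $z$ leaves that record unchanged, and these points are at distance $k+1$ from $z'$. Hence $\theta(1)\le3/4$.

Next, $\theta$ is nonincreasing. Take a record in which the centers differ, and fix the values of all other records. The resulting slice of each ball is empty, or is the center's own value, or is everything. Making the centers agree in this record preserves the type of each slice, and so cannot shrink the intersection.

For the second bound, let $y$ be uniform in the ball around $z$, and put $Z=\mathrm{dist}(y,z')-\mathrm{dist}(y,z)$. Condition on $\mathrm{dist}(y,z)$. Among the $d$ records where the centers differ, let $J$ count those with $y_i\ne z_i$. This variable is hypergeometric, with mean at most $dk/n'$ and variance at most $d/4$. Given $J$, we have $Z=d-J-\mathrm{Bin}(J,1/(q-1))$. Therefore
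$$\mathbb EZ\ge d\Big(1-\frac{k}{n'}\cdot\frac q{q-1}\Big)\ge\frac d3,\qquad \mathrm{Var}\,Z\le\frac{5d}4.$$
Chebyshev's inequality gives $\Pr[Z\le d/6]\le45/d$. If $Z>d/6$ and $y$ lies in both balls, then $\mathrm{dist}(y,z)<k-d/6$. By (2), this has probability at most $2^{-d/6}$. ∎

A *random marking* marks each block value independently with probability $1-2^{-1/V}$. A given ball contains no mark with probability $1/2$. For two balls with centers at distance $d$,
$$\Pr[\text{the first contains a mark and the second does not}]=\tfrac12-2^{\theta(d)-2}.\tag{3}$$

### Proof of Lemma 4

Choose $g\in\{0,1\}$ with $W_g\ne W_\star$. Each query draws a fresh random marking, and returns $1-g$ on marked block values and $g$ on the others.

Since $V\ge3$, a ball is entirely marked with probability at most $(\ln2/V)^V<0.013$. Let $z\ne z'$. By (3) and Lemma A, their states are $\star$ and $g$ respectively with probability at least $\frac12-2^{-5/4}-0.013>\frac1{16}$.

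Let $\beta=\int\sqrt{dW_g\,dW_\star}<1$. If $z$ is the true value, the Bhattacharyya bound shows that after $t$ queries $z'$ has likelihood at least that of $z$ with probability at most $(1-(1-\beta)/16)^t$. Take $t=O(n'\ell)$ so that this is at most $4^{-n'\ell}$. Decode by maximum likelihood and sum over $z'$. ∎

### Proof of Theorem 5

For an admissible law $P$, write $I_1(P)=I(X;Y)$ and $I_2(P)=I(X;Y\mid G)$. We use a standard fact: if $U\to X\to Y$ is a Markov chain and $U'$ is a function of $U$, then
$$I(X;Y\mid U)\le I(X;Y\mid U').\tag{4}$$
In particular, the continuous functions $I_1$ and $I_2$ are concave in $P$.

**No attack exceeds $C_W(\rho)$.** Let $D$ be uniform. Consider an attack with exactly $T$ queries, coins $\omega$, states $X_t$, outputs $Y_t$ and failure probability $\eta$. Let $K$ be the first $2k$ records.

Set $G_t=1$ if query $t$ has state 1 on some dataset that agrees with $D$ outside $K$, and set $G_t=0$ otherwise. By the separation rule, $X_t\in\{G_t,\star\}$. Moreover, $G_t$ is a function of $U_t=(\omega,D_{-K},Y_1,\dots,Y_{t-1})$. Fano's inequality, the chain rule and (4) give
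$$(1-\eta)2km-1\le I(D_K;Y_1,\dots,Y_T\mid\omega,D_{-K})=\sum_tI(X_t;Y_t\mid U_t)\le\sum_tI(X_t;Y_t\mid G_t).$$
The same argument without conditioning on $D_{-K}$ gives
$$(1-\eta)nm-1\le\sum_tI(X_t;Y_t).$$

Let $P$ be the average of the laws of $(G_t,X_t)$. By concavity, the two right-hand sides are at most $T\,I_2(P)$ and $T\,I_1(P)$. Now let $\eta\to0$. Since $I_1\le\log3$, we have $T\to\infty$. Divide by $T$ and pass to a subsequence along which $P$ converges. Every achievable rate $R$ then satisfies $\rho R\le I_2$ and $R\le I_1$ at the limit law.

**Every rate $0<R<C_W(\rho)$ is achievable.** Fix an admissible $P$ with $R<I_1$ and $\rho R<I_2$. If $\rho>0$, a maximizer will do. If $\rho=0$, perturb a maximizer to have full support, which makes $I_2>0$ because some $W_g$ differs from $W_\star$.

*Blocks.* Fix an integer $B$ and form $B$ disjoint blocks. If $m\to\infty$, each consists of $\lfloor m/B\rfloor$ bit positions of all the records. Otherwise $k/n\to0$, and each consists of $\lfloor n/B\rfloor$ whole records. Each block has $L=n'\ell\to\infty$ bits. Call the block values $z_1,\dots,z_B$, and put $z_{B+1}=0$.

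Take $\sigma$ from Lemma 3. In the first case $r/L=2k/n+O(1/\ell)$. In the second, $r/L\le2k/n'+h(2k/n')+1/L\to0$. In both cases $r/L\to\rho$. Complete $\sigma$ to a linear bijection $(\sigma_1,\sigma_2,\tau_1,\tau_2)$, where each $\tau_i$ has at most $\lceil(L-r)/2\rceil$ bits.

*Start.* The first block and the leftover bits together form a block, which eventually has at most $2L$ bits. Learn it with $O(L)$ queries by Lemma 4.

*Round $j$, for $j=1,\dots,B$.* The attacker knows $\sigma(z_j)$. For $i=1,2$ it will learn the pair
$$(u,w)=\big(\tau_i(z_j),\ \sigma_i(z_{j+1})\big)$$
with $N=\lceil L/(2R)\rceil$ queries. These two pairs give it $z_j$ and $\sigma(z_{j+1})$. Their lengths satisfy
$$|u|+|w|\le(R+o(1))N,\qquad |w|\le(\rho R+o(1))N.\tag{5}$$
Let $K_i$ be the set from Lemma 3 for block $j$. The string $w$ is a function of $D_{-K_i}$. In the first case this is property 3 of that lemma, and in the second case the blocks use disjoint records.

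The attacker draws a fresh codebook. For each possible $u$ and each $t\le N$, it draws $G_t(u)$ independently from $P_G$. For each possible $(u,w)$, it then draws $X_t(u,w)$ independently from $P_{X\mid G=G_t(u)}$.

Apply Lemma 2 to block $j$, with $K=K_i$ and with $\mathcal C$ the set of values having the known syndrome. Take $g=G_t(u)$ and $s=\mathbf 1[X_t(u,w)=\star]$. By admissibility, the resulting query has state $X_t(u,w)$.

*Decoding.* For a small $\gamma>0$, accept a pair $(u',w')$ if
$$\prod_t\frac{dW_{X_t(u',w')}}{dP_Y}(Y_t)\ge2^{N(I_1-\gamma)}\quad\text{and}\quad\prod_t\frac{dW_{X_t(u',w')}}{dP_{Y\mid G=G_t(u')}}(Y_t)\ge2^{N(I_2-\gamma)}.$$
The true pair is accepted with probability $1-o(1)$ by the law of large numbers.

If $u'\ne u$, the codeword of $(u',w')$ is independent of the outputs, so the first product has mean at most 1. If $u'=u$ and $w'\ne w$, it is independent of the outputs given $G_1(u),\dots,G_N(u)$, so the second product has mean at most 1. By Markov's inequality, some wrong pair is accepted with probability at most
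$$2^{|u|+|w|-N(I_1-\gamma)}+2^{|w|-N(I_2-\gamma)}.$$
By (5), this tends to 0 when $\gamma$ is small enough.

These bounds do not depend on $D$. There are $2B$ decodings, so the attack fails with probability $o(1)$. It uses $2BN+O(L)\le nm\,(1/R+O(1/B)+o(1))$ queries. Letting $B$ grow sufficiently slowly gives rate $R$. ∎

### Proof of Corollary 6

Here $Y=X$. Put $\alpha=\Pr[X=\star]$. Then $I_1\le h(\alpha)+1-\alpha$ and $I_2\le h(\alpha)$. Both are equalities when $G$ is a fair bit independent of the event $X=\star$. Hence
$$C(\rho)=\max_\alpha\min\{h(\alpha)+1-\alpha,\ h(\alpha)/\rho\}.$$

The first term peaks at $\alpha=1/3$ with value $\log3$, and is the smaller term there exactly when $\rho\le\rho_0$. The second peaks at $\alpha=1/2$ with value $1/\rho$, and is the smaller term there exactly when $\rho\ge2/3$. Between the peaks the first term decreases and the second increases. For the remaining $\rho$, the maximum is therefore at their crossing. ∎

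### Proof of Theorem 7

Follow the attack of Theorem 5 with $B=\lfloor\sqrt{m/\log n}\rfloor$, so that eventually $2^\ell\ge n$. We replace its three random ingredients.

*The syndrome.* Use the parity checks of a Reed–Solomon code over $\mathbb F_{2^\ell}$ of length $n$ and distance $2k+1$. It has $r=2k\ell$ and corrects $k$ errors in polynomial time [17]. Row-reduce as in Lemma 3. The value $\hat z$ in Lemma 2 can now be computed efficiently.

*The first block.* Suppose all $n$ predicates of a threshold query are nonconstant. By (1), any two counts $c<c'$ have different states for some $b\in\{0,\dots,n-1\}$. Indeed, take $b=c+k$ if this is less than $n$, and $b=c-k$ otherwise.

So $n$ queries determine the number $c$ of ones in a bit position. Negating the predicate of one record changes the count to $c-1$ or $c+1$, according to that record's bit, and one more query tells which. The start thus costs at most two queries per bit.

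*The codebook.* Choose the least $N$ for which some $A$ satisfies
$$\Big\lfloor\log\tbinom NA\Big\rfloor\ge|w|,\qquad\Big\lfloor\log\tbinom NA\Big\rfloor+N-A\ge|u|+|w|.$$
Taking $A\approx\alpha N$ for the optimal $\alpha$ above shows that $N\le(1+o(1))L/(2C(\rho))$.

Encode $w$, and as much of $u$ as fits, as an $A$-element subset of $[N]$ by lexicographic rank. In query $t$, let $s$ indicate whether $t$ belongs to this subset. Let $g$ be the next remaining bit of $u$ that the attacker has not yet received, or 0 if there is none. The positions of the noisy answers reveal the subset, and the $N-A$ exact answers reveal the rest of $u$.

A noisy output lies outside $\{0,1\}$ with probability 1, so the attack makes no errors. ∎

### Proof of Theorem 8

**Part 1.** The upper bound follows from Corollary 6.

For the attack, choose an odd $\nu\in\{23k^2,23k^2+1\}$ and put $b=(\nu-1)/2$. Consider $\nu$ independent bits. One has mean $1/2$, while $b$ have mean $p$ and $b$ have mean $1-p$. Their sum is symmetric about $\nu/2$, so (1) gives states 0 and 1 the same probability.

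At $p=0$, state $\star$ has probability 1. At $p=1/2$, it has probability at most $2k\sqrt{2/(\pi\nu)}<1/3$. By continuity we can fix $p\in(0,1/2)$ so that the three states are equally likely.

Partition the records into groups with sizes between $\nu$ and $2\nu-1$. For a group of size $s$, draw a query as follows. Pad the list of $\nu$ means with zeros to length $s$, and assign it to the records by a uniform permutation $\pi$. For each record $i$ and each $v\in\{0,1\}^m$, draw $\phi_i(v)$ independently with the assigned mean. Predicates outside the group are zero.

A *trial* asks $t=\lceil(1+\gamma)sm/\log3\rceil$ independent queries of this kind. Except with probability at most $2\nu t(1-p)^{2^m}=o(1)$, all are nonconstant and (1) applies. We may therefore compute with the states defined by (1).

For one query, put $Z_i=\phi_i(D_i)$ and let $X$ be the state. For a set $A$ of $a$ records of the group, define $F(a)=H(X\mid Z_{-A},\pi)$. By symmetry this depends only on $a$, and $F(0)=0$ and $F(s)=\log3$. The $Z_i$ are independent given $\pi$, so for $i\in A$,
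$$F(a)-F(a-1)=I(X;Z_i\mid Z_{-A},\pi)=H(Z_i\mid\pi)-H(Z_i\mid X,Z_{-A},\pi).$$
This does not increase as $A$ grows. Thus $F$ is concave, and $F(a)\ge(a/s)\log3$.

Consider a candidate that differs from the true records exactly on a nonempty set $A$. Its predicate values on $A$ are fresh draws. Given the permutations and the true bits, it therefore matches all $t$ answers with probability
$$\prod_{j\le t}\Pr\big[X_j\mid Z_{-A,j},\pi_j\big].$$
By the law of large numbers, with probability $1-o(1)$ this is at most $2^{-(1+\gamma/2)am}$ for all of the boundedly many sets $A$. There are at most $2^{am}$ candidates for each $A$. So only the true value remains consistent, except with a probability $\delta=o(1)$ that is uniform in the data.

Repeat any trial that leaves more than one candidate. The expected number of repeats per group is at most $\delta/(1-\delta)$. By Markov's inequality, the total is at most $\gamma$ times the number of groups with probability $1-o(1)$, and we abort otherwise. The attack uses $(1+O(\gamma))nm/\log3$ queries, and $\gamma>0$ is arbitrary.

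**Part 2.** Let $D$ be uniform, and fix the attacker's coins so that it fails with probability at most $\eta$. Condition on the history before query $t$. Let $a_t$ be the smaller of the probabilities of states 0 and 1, and put $Z_i=\phi_i(D_i)$.

If $a_t>0$, let $\mu_{i,x}$ be the mean of $Z_i$ given state $x$. By (1), $\sum_i(\mu_{i,1}-\mu_{i,0})>2k$. Pinsker's inequality and then Cauchy–Schwarz give, under this conditioning,
$$\sum_iI(Z_i;X_t)\ge\frac{2a_t}{\ln2}\sum_i\sum_{x=0,1}(\mu_{i,x}-\mathbb EZ_i)^2\ge\frac{a_t}{\ln2}\sum_i(\mu_{i,1}-\mu_{i,0})^2\ge\frac{4k^2a_t}{n\ln2}.$$
The resulting bound also holds when $a_t=0$.

Let $\bar a=\frac1T\sum_t\mathbb Ea_t$. Given the history, $Z_i$ is a function of $D_i$. The chain rule and the independence of the records therefore give
$$\frac{4k^2T\bar a}{n\ln2}\le\sum_iI(D_i;X_1,\dots,X_T)\le I(D;X_1,\dots,X_T)\le T\log3.$$
So $\bar a\le n\ln3/(4k^2)\to0$.

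An answer can be described by saying whether it is the rarer of 0 and 1, and then giving at most one more bit. Its conditional entropy is thus at most $1+h(a_t)$. The inequalities of Fano and Jensen give $(1-\eta)nm-1\le T(1+h(\bar a))=(1+o(1))T$. ∎

## B Proofs from Section 4

### Proof of Lemma 9

Define states using bootstrap sensitivity. The proof of Lemma 1 still applies, so at the cost of a factor $e^\epsilon$ we may assume that the attacker sees only states.

The datasets assembled from the records of $D$ are connected by single replacements, and they include $(D_1,\dots,D_1)$. So the state of $f$ is either $\star$ or $f(D_1,\dots,D_1)$. Once $D_1$ and the attacker's coins are fixed, there are at most $2^T$ transcripts, while $2^{(n-1)m}$ datasets remain equally likely. ∎

## C Proofs from Section 5

### Proof of Corollary 10

For rounding, put $\alpha=\Pr[X=\star]$. Then $H(Y\mid X)=\alpha$ and $\Pr[Y\ne G]=\alpha/2$. So $I_1\le1-\alpha$ and $I_2\le h(\alpha/2)-\alpha$. Both are equalities when $G$ is a fair bit independent of the event $X=\star$.

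For the noise floor, $W_0=W_1$, so we can take $G$ constant without changing $I_1$. Then $I_2=I_1$, and since $\rho\le1$ the capacity is $\max I_1$.

The statistic $v=e^{-|Y|/2}$ is sufficient. It has density $2v$ on $[0,1]$ under $\mathrm{Lap}(1)$, and is uniform under $\mathrm{Lap}(2)$. With $\beta=\Pr[X\ne\star]$,
$$I_1\ln2=\beta\int_0^12v\ln(2v)\,dv-\frac12\int_{-1}^1(1+\beta x)\ln(1+\beta x)\,dx.$$
The first integral is $\ln2-\frac12$. Expanding the second in powers of $\beta$ gives the stated series. ∎

### Proof of Theorem 11

Put $q=2^m$. We use two standard facts [17].

- A $q$-ary code of length $n$ whose relative distance tends to $\rho\ge1-1/q$ has $2^{o(n)}$ words. This is the asymptotic Plotkin bound.
- For $\rho<1-1/q$, a ball of radius $(\rho+o(1))n$ has $q^{(H_q(\rho)+o(1))n}$ points, where the $q$-ary entropy $H_q(\rho)$ is less than 1.

**The case $\rho\ge1-1/q$.** Fix the attacker's coins so that it succeeds on at least half of all datasets. The attack is now a ternary decision tree. For a set $S$ of datasets, let $A(S)$ be the largest size of a subset with pairwise distances greater than $2k$.

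Let $S$ be the set of correctly recovered datasets that reach a node with $t$ queries remaining. We claim that $|S|\le2^tA(S)$. This is clear at a leaf. At any other node, split $S$ by state. The separation rule gives $A(S_0)+A(S_1)\le A(S)$, so by induction
$$|S|\le2^{t-1}\big(A(S_0)+A(S_1)+A(S_\star)\big)\le2^tA(S).$$
At the root, the Plotkin bound gives $2^{nm-1}\le2^{T+o(n)}$. The capacity is therefore at most 1.

**The case $\rho<1-1/q$.** Treat the whole dataset as one block. Lemma A applies, since either $m\ge2$ or eventually $n\ge3k$. Fix $0<\gamma<1-H_q(\rho)$, and ask for the indicators of $t=\lceil(1-\gamma)nm\rceil$ independent random markings.

Each answer shows whether $\mathcal N_k(D)$ contains a mark. Call a dataset a *survivor* if it agrees with $D$ on all $t$ of these facts. By (3), a dataset at distance $d$ survives with probability $2^{-(1-\theta(d))t}$.

There are $2^{o(n)}$ datasets with $1\le d\le\sqrt n$, and each survives with probability at most $2^{-t/4}$. Each dataset with $d>\sqrt n$ survives with probability at most $2^{-t+o(n)}$. By Markov's inequality and the choice of $\gamma$, the following both hold with probability $1-o(1)$:

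- there are at most $2^{(\gamma+o(1))nm}$ survivors;
- no other survivor is within distance $2k$ of $D$.

Keep only the survivors that have no other survivor within distance $2k$. Their balls are disjoint and each has at least two points, so a query can assign states to them arbitrarily. Ternary search now finds $D$ with $(\gamma+o(1))nm/\log3$ further queries. The rate is
$$\big(1-\gamma+\gamma/\log3\big)^{-1}>1.\qquad∎$$
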